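# Exact Approximation Thresholds for Sparse Integer Programs with Positive Right-hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jonsson and Thapper showed that an integer program over $\mathbb N$ with non-negative costs, positive right-hand sides and absolute row sums at most $k$ can be approximated within $k$. For every fixed $k$ and every bound $r<k$ on the number of variables per inequality, we give a smaller ratio, which is optimal under the unique games conjecture. The ratio is $r$ when $r\le 2$ or $r=k-1$. For $3\le r\le k-2$ it is an explicit rational number $\rho_k=k-2+\Theta(e^{-k/2})$. If the coefficients are unrestricted, two variables per inequality already make constant-factor approximation **NP**-hard. For absolute column sums at most $d$, we give a $d$-approximation, which is optimal up to a constant factor under the same conjecture.

## 1 Introduction

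Let $A$ be an integer $m\times n$ matrix with entries of either sign, let $\mathbf b\in(\mathbb Z^+)^m$, and let $\mathbf c$ be a non-negative rational vector. This paper concerns the program

$$\begin{array}{ll}\text{Minimise}&\mathbf c^T\mathbf x\\ \text{subject to}&A\mathbf x\ge\mathbf b,\\ &\mathbf x\in\mathbb N^n.\end{array}\tag{IP}$$

Numbers are given in binary. A class of instances is *approximable within* $\alpha$ if a deterministic polynomial-time algorithm recognises the infeasible instances and finds solutions of cost at most $\alpha\cdot\mathrm{OPT}$ for the others.

For fixed integers $1\le r\le k$, let $(\mathrm{IP})_{k,r}$ consist of the instances in which every row $\mathbf a$ of $A$ satisfies $\|\mathbf a\|_1\le k$ and has at most $r$ non-zero entries. The main theorem of Jonsson and Thapper [10] says that $(\mathrm{IP})_{k,k}$ is approximable within $k$. Its tightness is witnessed by inequalities with $k$ variables. We improve the ratio for every $r<k$, obtaining

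$$\alpha(k,r)=\begin{cases}r&\text{if } r\le2\text{ or } r\ge k-1,\\ \rho_k&\text{if } 3\le r\le k-2,\end{cases}$$

where

$$\rho_k=\max_{J\ge1}\ \frac{k(J+1)}{3+\sum_{j=2}^{J}\dfrac{jk-3}{j(k-2)-1}}.\tag{1}$$

We show that all these ratios are optimal under Khot's unique games conjecture (UGC). The first values are $\rho_5=75/22$, $\rho_6\approx4.256$ and $\rho_7\approx5.159$. For all $k\ge5$ we have $\rho_k<k-1$ and

$$e^{1-k/2}<\rho_k-(k-2)<2e^{2-k/2}.\tag{2}$$

We also address three questions raised in [10]: whether two variables per inequality permit a 2-approximation, whether the number of variables per inequality bounds the ratio in general, and whether there is a bound in terms of column sums. The first has a positive answer for each fixed $k$. For unrestricted coefficients, the first two have negative answers unless $\mathbf P=\mathbf{NP}$. For absolute column sums at most $d$, the ratio $d$ is attainable. Under the UGC, no constant below $\lfloor d/2\rfloor$ is attainable when $d\ge6$.

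### 1.1 Previous work

For non-negative $A$, Pritchard and Chakrabarty [16] and Koufogiannakis and Young [13] achieve a ratio equal to the number of variables per inequality. Dobson [5] achieves a ratio logarithmic in the column sum. These results do not allow negative entries. The rounding $x\mapsto\lfloor\lambda x\rfloor$ in Section 2.1 is the one used in [16].

With two variables per inequality and bounded variables, 2-approximations are due to Hochbaum, Megiddo, Naor and Tamir [8] and to Bar-Yehuda and Rawitz [2]. Hochbaum and Naor [9] solve monotone systems by propagating bounds. These algorithms take time polynomial in the range of the variables, which can be exponential in $(\mathrm{IP})_{k,2}$. Section 2.3 borrows bound propagation and the local ratio technique (see [2, 13]). Its new ingredient is a polynomial bound on the propagation, derived from Baker's theorem on linear forms in logarithms [1].

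Lagarias [14] used Diophantine approximation to prove that feasibility of two-variable systems with arbitrary right-hand sides is **NP**-hard. Eisenbrand and Rothvoß [6] prove related inapproximability results. Our Proposition 6 follows the same general approach of encoding many numbers in one integer.

Vertex cover in $r$-uniform hypergraphs is **NP**-hard to approximate within $r-1-\varepsilon$ for $r\ge3$ [4], and within $r-\varepsilon$ for $r\ge2$ under the UGC [12]. A recent preprint [11] removes the conjecture for $r\ge4$. Our other conditional lower bounds start from Svensson's theorem on feedback vertex sets [18]; see also Guruswami and Lee [7]. A proof of the UGC has been announced in [15]. We do not use that preprint, and keep the conjecture as an explicit hypothesis.

## 2 Bounded row sums

This section is devoted to our main result.

**Proposition 1.** *For fixed $1\le r\le k$, the problem $(\mathrm{IP})_{k,r}$ is approximable within $\alpha(k,r)$. If $r\ge2$ and the UGC holds, then approximating it within $\alpha(k,r)-\varepsilon$ is **NP**-hard for every $\varepsilon>0$.*

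A row without a positive entry makes an instance infeasible, so we assume that there is no such row. Since $\mathbf b$ is positive, every integer solution satisfies

$$\sum_{i:\,a_i>0}x_i\ge1\qquad\text{for every row }\mathbf a.\tag{3}$$

Let (LP) be the linear relaxation of (IP) with these inequalities added. In Sections 2.1 and 2.2, we report infeasibility if (LP) is infeasible, and otherwise round an optimal solution $\mathbf x$ of (LP). An integer vector $\hat{\mathbf x}$ satisfies a row $\mathbf a\cdot\mathbf x\ge b$ as soon as $\mathbf a\cdot\hat{\mathbf x}>b-1$.

### 2.1 Dense rows

**Proposition 2.** *Instances in which the positive entries of each row sum to at most $p$ are approximable within $p$, whatever their negative entries. For $k\ge3$, the problem $(\mathrm{IP})_{k,k-1}$ is approximable within $k-1$.*

*Proof.* Let $\hat x_i=\lfloor\lambda x_i\rfloor$, so that $\mathbf c^T\hat{\mathbf x}\le\lambda\,\mathbf c^T\mathbf x$. If the positive entries of $\mathbf a$ sum to $p(\mathbf a)$, then $\mathbf a\cdot\hat{\mathbf x}>\lambda b-p(\mathbf a)$. The row is therefore satisfied whenever $p(\mathbf a)\le(\lambda-1)b+1$. Taking $\lambda=p$ proves the first claim.

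For the second, take $\lambda=k-1$. The condition can fail only when $b=1$ and $p(\mathbf a)=k$. Such a row has no negative entries. By (3), one of its at most $k-1$ variables has $x_i\ge1/(k-1)$, so $\hat x_i\ge1$ and the row is satisfied. □

### 2.2 Intermediate sparsity

**Proposition 3.** *For $3\le r\le k-2$, the problem $(\mathrm{IP})_{k,r}$ is approximable within $\rho_k$.*

Write $K=k-2\ge3$. For a threshold $\tau\in[1/k,1/K)$ and $x\ge0$, define

$$f_\tau(x)=\bigl|\{j\in\mathbb N:\ \tau+j(1-K\tau)\le x\}\bigr|,$$

and apply $f_\tau$ to vectors coordinatewise. A larger threshold sends more small values to zero, but inflates large values more. We show that every threshold gives a feasible solution, and then balance the two effects by choosing $\tau$ at random.

**Lemma 1.** *If $r\le K$, then $\hat{\mathbf x}=f_\tau(\mathbf x)$ is feasible for every $\tau\in[1/k,1/K)$.*

*Proof.* Put $\lambda=1/(1-K\tau)$ and $\sigma=\lambda\tau$. Then $\lambda=1+K\sigma$, $\sigma\ge1/2$, and $f_\tau(x)=\max\{0,1+\lfloor\lambda x-\sigma\rfloor\}$. Hence $\hat x_i>\lambda x_i-\sigma$ for all $i$, and $\hat x_i\le\lambda x_i+1-\sigma$ whenever $\hat x_i>0$.

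Fix a row, and replace by zero each negative entry $a_i$ for which $\hat x_i=0$. This preserves both the inequality $\mathbf a\cdot\mathbf x\ge b$ and the value $\mathbf a\cdot\hat{\mathbf x}$. Let $p\ge1$ and $-q$ be the sums of the remaining positive and negative entries. Then $p+q\le k$ and

$$\mathbf a\cdot\hat{\mathbf x}>\lambda b-p\sigma-q(1-\sigma)\ge\lambda b-k\sigma+q(2\sigma-1).$$

If $q\ge1$, the right-hand side is at least $\lambda b-K\sigma-1=\lambda(b-1)\ge b-1$. If $q=0$ and $b\ge2$, it equals $b+(Kb-k)\sigma\ge b$. If $q=0$ and $b=1$, then (3) gives an index with $a_i>0$ and $x_i\ge1/K>\tau$, so $\mathbf a\cdot\hat{\mathbf x}\ge1$. □

To analyse the cost, write $y^+=\max\{y,0\}$. For $j\ge1$, $l\ge0$ and a parameter $\beta\in[0,1/K)$, put

$$t_j(x)=\frac{j-x}{jK-1},\qquad s_l=\frac{2l+1}{k},\qquad H_l(x)=(l+1)\beta+\sum_{j>l}\bigl(\beta-t_j(x)\bigr)^+.$$

The sum has finitely many non-zero terms, since

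$$1-Kt_j(x)=\frac{Kx-1}{jK-1}.\tag{4}$$

**Lemma 2.** *The maximum in (1) is attained, $\rho_k<k-1$, and (2) holds. For $\beta=1/\rho_k$, we have $1/k<\beta<1/K$ and $H_l(s_l)\le s_l$ for all $l\ge1$.*

*Proof.* Let $\tau_j=t_j(3/k)$. By (4), the sequence $1/k=\tau_1<\tau_2<\cdots$ tends to $1/K$, and $\sum_j(1/K-\tau_j)$ diverges. Thus

$$H_1(s_1)=\max_{J\ge1}\Bigl((J+1)\beta-\sum_{j=2}^J\tau_j\Bigr)$$

increases continuously and strictly from $0$ to $\infty$ as $\beta$ runs through $[0,1/K)$. It equals $s_1=3/k$ at exactly one point, namely

$$\beta=\min_{J\ge1}\frac{3/k+\sum_{j=2}^J\tau_j}{J+1}=\frac1{\rho_k}.\tag{5}$$

In particular, the extremum is attained.

We next express $H_l(s_l)-s_l$ through the trapezoidal rule. Put $\gamma=2/k$ and $\eta=1-K\beta$, where for the moment $\beta$ is any value with $0<\eta<\gamma$. The function $g(s)=(\gamma/(1+s)-\eta)^+$ is convex on $[0,\infty)$, and its integral is $\gamma\ln(\gamma/\eta)-\gamma+\eta$. For $h>0$, let

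$$R(h)=\frac h2\,g(0)+h\sum_{i\ge1}g(ih)-\int_0^\infty g(s)\,ds.$$

On an interval of length $h$, the area between a convex function and its chord is at most $h^2/8$ times the increase in slope. The slope of $g$ increases by $\gamma$ in total, so $0\le R(h)\le\gamma h^2/8$.

Let $h_l=K/(lK-1)$. Since $Ks_l-1=\gamma(lK-1)$, equation (4) gives $K(\beta-t_{l+i}(s_l))^+=g(ih_l)$. Consequently,

$$h_lK\bigl(H_l(s_l)-s_l\bigr)=h_l(l+1)(1-\eta)+h_l\sum_{i\ge1}g(ih_l)-h_l-\gamma K.$$

Substituting $h_ll=1+h_l/K$, $\gamma K=2-2\gamma$ and the definition of $R$, we obtain

$$\frac{h_lK}{\gamma}\bigl(H_l(s_l)-s_l\bigr)=\ln\frac\gamma\eta-\frac K2+\frac{h_l}{K}\Bigl(1-\frac{\eta}{\gamma^2}\Bigr)+\frac{R(h_l)}\gamma.\tag{6}$$

Note that $1<h_1\le3/2$, while $h_l\le3/5$ for $l\ge2$.

For $l=1$ and $\eta=\gamma^2$, the right-hand side of (6) is at most $\ln(k/2)-k/2+1+9/32$, which is negative for $k\ge5$. By monotonicity in $\beta$, the value (5) therefore has $\eta<\gamma^2$. Fix this value from now on. Then $\beta>(1-\gamma^2)/K=(k+2)/k^2>1/(k-1)$.

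As $\eta<\gamma/2$, we have $g(s)=\gamma/(1+s)-\eta$ on $[0,1]$. On this interval, the chord over $[0,h_1]$ lies above the chord over $[0,1]$. Hence, for $l\ge2$,

$$R(h_1)\ge\gamma\Bigl(\frac34-\ln2\Bigr)>\frac\gamma8\Bigl(\frac35\Bigr)^2\ge R(h_l).$$

Each of the last two terms of (6) is thus largest at $l=1$, where (6) vanishes. This proves $H_l(s_l)\le s_l$.

Finally, let $\theta$ be the sum of those two terms at $l=1$. Then $0\le\theta\le1/2+9/32<1$ and $\eta=\gamma e^{\theta-K/2}$. Since $\rho_k-K=\rho_k\eta$ and $1<\rho_k\gamma<2$, the bounds (2) follow. □

**Lemma 3.** *Let $\beta=1/\rho_k$, let $U$ be uniform on $[0,\beta]$, and let $\tau=\max\{1/k,U\}$. Then $\mathbb E f_\tau(x)\le\rho_kx$ for all $x\ge0$.*

*Proof.* The second jump of $f_\tau$ occurs at $1-(K-1)\tau>1/K$. Therefore

$$f_\tau(x)=\begin{cases}\mathbf 1[\tau\le x]&\text{if }x<1/K,\\ 1+|\{j\ge1:t_j(x)\le\tau\}|&\text{if }x\ge1/K.\end{cases}\tag{7}$$

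In the first case, the expectation is at most $\Pr[U\le x]\le x/\beta$.

In the second case, choose $l\ge0$ with $s_l\le x<s_{l+1}$. We have $t_j(x)\le1/k$ exactly when $j\le l$, so $\mathbb Ef_\tau(x)=H_l(x)/\beta$. Since $H_l$ is convex, it suffices to check $H_l(x)\le x$ at the two ends of $[\max\{s_l,1/K\},s_{l+1}]$. At the left end, this is Lemma 2 if $l\ge1$, and $H_0(1/K)=\beta<1/K$ if $l=0$. At the right end, $H_l(s_{l+1})=H_{l+1}(s_{l+1})-1/k<s_{l+1}$. □

*Proof (Proposition 3).* By Lemmas 1 and 3, it suffices to find the cheapest of the vectors $f_\tau(\mathbf x)$ with $\tau\in[1/k,1/K)$. By (7), a coordinate $x_i\ge1/K$ contributes a non-decreasing, right-continuous step function of $\tau$. Any other coordinate changes only when $\tau$ passes $x_i$.

The minimum is therefore attained at $\tau=1/k$, or immediately to the right of a coordinate value $s\in[1/k,1/K)$. In the latter case, the rounded vector is $f_s(\mathbf x)$ with the coordinates where $x_i=s$ set to zero. We compute these at most $n+1$ vectors and return the cheapest. □

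### 2.3 Two variables per inequality

Call a row *covering* if it has no negative entry. Call it *monotone* if it has the form $ax_j-a'x_i\ge b$ with $a,a'>0$ and $i\ne j$. We prove a little more than Proposition 1 requires.

**Proposition 4.** *Fix a finite set $P$ of primes and an integer $r\ge1$. Consider instances in which each row is either a covering row with at most $r$ variables, or a monotone row whose coefficients $a,a'$ have all their prime factors in $P$. These instances are approximable within $r$. In particular, they can be solved exactly in polynomial time when $r=1$.*

We use the following case of Baker's theorem [1, Theorem 3.1]. There is a constant $C=C(P)$ such that, for $B\ge2$ and integers $e_p$ with $|e_p|\le B$, not all zero,

$$\Bigl|\sum_{p\in P}e_p\ln p\Bigr|\ge B^{-C}.\tag{8}$$

**Lemma 4.** *Given an instance as in Proposition 4 and a vector $\mathbf u\in\mathbb N^n$, one can find in polynomial time either a feasible solution $\mathbf x\le\mathbf u$, or a set $S$ of at most $r$ indices such that every feasible solution has $x_j>u_j$ for some $j\in S$.*

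*Proof.* If the monotone rows have no non-negative real solution, return $S=\emptyset$. Otherwise, these solutions are closed under coordinatewise minimum. They therefore have a least element $\mathbf y$, which we compute by minimising the sum of the variables.

Write each monotone row as $x_i\le\mu x_j-\nu$ with $\mu,\nu>0$, and regard it as an arc $j\to i$ of *gain* $\mu$. Let $\Gamma$ be the product of the gains on a simple directed cycle through $j$. Composing the rows of the cycle gives $y_j<\Gamma y_j$, so $\Gamma>1$. The exponents in the prime factorisation of $\Gamma$ are bounded in absolute value by the input length $L$. By (8), $\ln\Gamma\ge L^{-C}$.

Start from $\mathbf x^0=\mathbf u$. In round $t\ge1$, set

$$x_i^t=\min\Bigl\{x_i^{t-1},\ \min_{j\to i}\lfloor\mu x_j^{t-1}-\nu\rfloor\Bigr\}\qquad\text{for all }i.$$

Each index $i$ carries an *origin* $o(i)$, initially $i$. When $x_i$ is lowered through an arc $j\to i$, it inherits the origin that $j$ had before the round. By induction, every feasible $\mathbf x'$ with $x'_{o(i)}\le u_{o(i)}$ satisfies $x'_i\le x_i^t$.

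If $x_i^t<y_i$ at any time, stop and return $\{o(i)\}$. Otherwise, stop when $\mathbf x^t=\mathbf x^{t-1}$. This vector is non-negative and satisfies the monotone rows. If it violates a covering row, return the origins of the variables of that row. If not, return $\mathbf x^t$. Each of these outputs is correct.

It remains to bound the number of rounds. Suppose that $\mathbf x^T\ge\mathbf y$ and $\mathbf x^T\ne\mathbf x^{T-1}$. If $x_i$ is lowered through $j\to i$ in round $t\ge2$, then $x_j$ was lowered in round $t-1$. So there is a walk $i_1,\dots,i_T$ in which $x_{i_t}$ is lowered in round $t$, for $t\ge2$ through an arc of gain $\mu_t$ from $i_{t-1}$. Put $d_t=x^t_{i_t}-y_{i_t}\ge0$. Since $\mathbf y$ satisfies the monotone rows,

$$d_t+1>\mu_td_{t-1}\qquad(t\ge2).$$

Moreover, $d_t\le d_s-1$ whenever $s<t$ and $i_s=i_t$. Let $D=\lceil nL^C\rceil$. It follows that at most $nD$ positions have $d_t<D$.

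Any $n+1$ consecutive positions contain a simple cycle $i_s,\dots,i_t=i_s$, of gain $\Gamma$ say. If $d_s,\dots,d_t$ were all at least $D$, then

$$(1+1/D)^n\,d_t>\Gamma d_s>\Gamma d_t.$$

This would give $\ln\Gamma<n/D\le L^{-C}$, which is impossible. Thus any $n+1$ consecutive positions include one with $d_t<D$, and $T<(n+1)(nD+1)$. Until the last round, all entries lie between $0$ and $\max_iu_i$, so the running time is polynomial. □

*Proof (Proposition 4).* There is a computable integer $M$ of polynomial length such that a feasible instance has an optimal solution $\mathbf x^*$ with all entries at most $M$ [17, Section 17.1]. Applying Lemma 4 to $(M,\dots,M)$ therefore decides feasibility. Assume that the instance is feasible.

If $r=1$, the feasible solutions are closed under minimum, and the least one is optimal. We find each of its coordinates by binary search with Lemma 4, keeping the other upper bounds at $M$.

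Let $r\ge2$ and $\varepsilon=1/(2n)$. Define $q_0=0$ and $q_{l+1}=\lfloor(1+\varepsilon)(q_l+1)\rfloor$, up to the first $q_N\ge M$. Then $N$ is polynomially bounded. Let $l_i^*$ be the least index with $q_{l_i^*}\ge x_i^*$. We have

$$W:=\sum_ic_iq_{l_i^*}\le(1+\varepsilon)\mathrm{OPT}.$$

Let $i_0$ index the largest term $W_0\ge W/n$ of this sum. We try all values of the pair $(i_0,l^*_{i_0})$ and keep the best result.

Start with $l_{i_0}=l_{i_0}^*$ and $l_i=0$ for $i\neq i_0$. Give the *step* $(i,l)$ the price $c_i(q_l-q_{l-1})$. Apply Lemma 4 to $\mathbf u=(q_{l_1},\dots,q_{l_n})$, and stop if it returns a solution. If it returns a set $S$, then some $i\in S$ has $l_i<l_i^*\le N$. Remove from $S$ the indices with $l_i=N$. Let $\pi$ be the smallest unpaid balance among the steps $(i,l_i+1)$ with $i\in S$, and pay $\pi$ towards each of them. Increase $l_i$ by one for one of these steps that is now fully paid, and repeat. For every guess, this ends with a feasible solution after at most $nN$ increases.

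Suppose that the guess is right. An iteration pays at most $r\pi$ in total. At least $\pi$ of this goes to steps $(i,l)$ with $i\ne i_0$ and $l\le l_i^*$, and the prices of these steps sum to $W-W_0$. The solution found therefore costs at most

$$\mathbf c^T\mathbf u\le W_0+r(W-W_0)\le\Bigl(r-\frac{r-1}n\Bigr)W\le r(1-\varepsilon)W\le r\cdot\mathrm{OPT}.\qquad\square$$

### 2.4 Lower bounds

Svensson [18] proves that, under the UGC, it is **NP**-hard to distinguish the following cases for a digraph $G=(V,E)$, for every integer $\ell\ge2$ and every $\varepsilon>0$.

- **Yes:** some $S\subseteq V$ with $|S|\le(1/\ell+\varepsilon)|V|$ meets every directed walk with $\ell$ vertices.
- **No:** every set of more than $\varepsilon|V|$ vertices contains a directed cycle.

This is Theorem 4.2 together with the proof of Lemma 4.3 in the arXiv version of [18]. That proof divides all but an $\varepsilon$ fraction of $V$ into $\ell$ equal classes, such that every arc among these vertices goes from one class to the cyclically next. For $S$ we take one class together with the exceptional vertices.

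**Proposition 5.** *Let $k\ge5$. Under the UGC, it is **NP**-hard to approximate $(\mathrm{IP})_{k,3}$ within any constant smaller than $\rho_k$.*

*Proof.* Let $K$ and $\tau_j$ be as in Section 2.2, and let $J$ attain the minimum in (5). The reduction imitates the following system in $\zeta_0,\dots,\zeta_J$:

$$\zeta_0+(jK-1)\zeta_j>j\quad(1\le j\le J),\qquad(K+1)\zeta_0-(K-1)\zeta_1>2.\tag{9}$$

Each inequality has the form $\mathbf w\cdot\boldsymbol\zeta>B$ with $\|\mathbf w\|_1=KB$. At $\boldsymbol\zeta^*=(3/k,\tau_1,\dots,\tau_J)$, the two sides of each inequality are equal. Fix a rational $\kappa>0$, put $\boldsymbol\zeta=(1+\kappa)\boldsymbol\zeta^*$, and choose $\ell\ge2$ such that $\ell\boldsymbol\zeta$ is integral.

Let $G$ be an instance of Svensson's problem for $\ell$ and a small $\varepsilon$. We may assume that $G$ has a cycle, since otherwise it is not a No instance. By taking disjoint copies, we may also assume that $T=|V|\ge1/\varepsilon$. Put $Q=\lceil K\varepsilon T\rceil$.

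*Construction.* Introduce variables $z_{i,v}$ for $0\le i\le J$ and $v\in V$. Let $\overline z_i$ be the mean of $z_{i,v}$ over $V$. Let $\underline z_i$ be the least mean of $z_{i,v}$ along a directed walk with $T$ vertices, counted with multiplicity. The objective is $\overline z_0+\sum_{j=2}^J\overline z_j$. For each inequality of (9), we enforce

$$\sum_{i:\,w_i>0}w_i\underline z_i+\sum_{i:\,w_i<0}w_i\overline z_i\ \ge\ B(1+Q/T).\tag{10}$$

To do so, we build a network with a variable $y_p$ of cost zero at each node $p$. Each arc has length $1$ or $1\pm Kz_{i,v}$, and an arc $p\to q$ requires $y_q-y_p$ to be at least its length. This is a row with right-hand side $1$, at most three variables, and norm at most $K+2=k$. For fixed integral $z$, these rows have a solution in $\mathbb N$ exactly when no directed cycle has positive length.

The network is made of acyclic blocks, each with an entry and an exit.

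- If $w_i>0$, a block for $i$ has nodes $(v,t)$ for $v\in V$ and $1\le t\le T$. There are arcs from the entry to every $(v,1)$, and arcs $(u,t-1)\to(v,t)$ for $(u,v)\in E$. Every arc into $(v,t)$ has length $1-Kz_{i,v}$. The nodes $(v,T)$ have unit arcs to a common node, from which $Q-1$ further unit arcs lead to the exit. The longest path from entry to exit has length $T+Q-KT\underline z_i$.
- If $w_i<0$, a block for $i$ is a path with one arc of length $1+Kz_{i,v}$ for each $v\in V$, followed by $Q$ unit arcs. Its length is $T+Q+KT\overline z_i$.

Take $|w_i|$ blocks for each $i$ and join all $KB$ blocks in a ring, identifying each exit with the next entry. Every simple cycle traverses each block once. The longest has length $KB(T+Q)$ minus $KT$ times the left-hand side of (10). The network thus enforces exactly (10), and it has polynomial size.

*Yes case.* Put $z_{i,v}=\ell\zeta_i$ for $v\in S$ and $z_{i,v}=0$ otherwise. A walk with $T$ vertices visits $S$ at least $\lfloor T/\ell\rfloor$ times, so

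$$\underline z_i\ge(1-\ell\varepsilon)\zeta_i,\qquad\overline z_i\le(1+\ell\varepsilon)\zeta_i.$$

The left-hand side of (10) is at least $(1+\kappa)B-\ell\varepsilon\sum_i|w_i|\zeta_i$, and the right-hand side is at most $B(1+(K+1)\varepsilon)$. For sufficiently small $\varepsilon$, all conditions (10) hold. By (5),

$$\mathrm{OPT}\le(1+\ell\varepsilon)(1+\kappa)(J+1)/\rho_k.$$

*No case.* Consider any feasible solution. Let $F_i$ be the least integer such that $\{v:z_{i,v}\le F_i\}$ contains a cycle. Walking around this cycle shows that $\underline z_i\le F_i$. The set $\{v:z_{i,v}<F_i\}$ is acyclic, so $\overline z_i\ge(1-\varepsilon)F_i$. From (10) we get

$$F_0+(jK-1)F_j>j\qquad(1\le j\le J).\tag{11}$$

Suppose that $F_0\le1$. Then $F_1\ge1$ by (11), and (10) for the last inequality of (9) gives

$$2(1+K\varepsilon)\le(K+1)-(K-1)(1-\varepsilon)=2+(K-1)\varepsilon,$$

which is false. Hence $F_0\ge2$.

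Let $j$ be the largest index in $\{2,\dots,J\}$ with $F_j=0$, or let $j=1$ if there is none. In both cases $F_0\ge j+1$, and $F_{j+1},\dots,F_J\ge1$. The solution therefore costs at least $(1-\varepsilon)(J+1)$.

Choosing first $\kappa$ and then $\varepsilon$ small brings the ratio between the two cases arbitrarily close to $\rho_k$. □

*Proof (Proposition 1).* For $r\le2$, apply Proposition 4 with $P$ the set of primes up to $k$. Propositions 2 and 3 supply the other algorithms. Vertex cover in $r$-uniform hypergraphs is a special case of $(\mathrm{IP})_{k,r}$, so the lower bound $r-\varepsilon$ follows from [12], as observed in [10]. For $3\le r\le k-2$, the class contains $(\mathrm{IP})_{k,3}$, and Proposition 5 applies. □

## 3 Unbounded row sums

We now drop the bound $k$. The first result shows that the restriction on the coefficients in Proposition 4 cannot simply be removed.

**Proposition 6.** *Unless $\mathbf P=\mathbf{NP}$, (IP) is not approximable within any constant, even when every row is monotone or contains a single variable.*

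*Proof.* Suppose that these instances are approximable within an integer $g$. We approximate vertex cover in arbitrary hypergraphs within $4g$, which implies $\mathbf P=\mathbf{NP}$ by [4].

Let the vertices be $1,\dots,n$. By trying all values, we may assume that the size $s\ge1$ of a minimum cover is known. Put

$$M=2gn(s+1),\qquad T=M^{n+1},\qquad\delta=\frac{s+1}{MT}.$$

Form a list of sets $I$. It contains $\{0\},\dots,\{n\}$ and $\{1,\dots,n\}$, each with $\theta_I=0$, and all hyperedges, each with $\theta_I=1/M$. Let $\omega_I=1+\sum_{i\in I}M^{-i-1}$. We minimise $t$ subject to $t\ge T$ and

$$\theta_I<\omega_It-y_I<\delta t\qquad\text{for every listed }I.$$

After clearing denominators and using integrality, each strict inequality becomes a monotone row with a positive right-hand side and polynomial length.

Let $\xi_i$ be the digit of $M^i$ in the base-$M$ expansion of $t$, and let $\phi_i$ be the fractional part of $t/M^{i+1}$. Then $M\phi_i=\xi_i+\phi_{i-1}$, where $\phi_{-1}=0$. Moreover, $\omega_It$ differs from $\Phi_I=\sum_{i\in I}\phi_i$ by an integer.

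For a minimum cover $C$, take $t=T+1+\sum_{i\in C}M^i\le2T$ and $y_I=\omega_It-\Phi_I$. Then $M\phi_0=1$ and $0<\phi_i<2/M$ for $0\le i\le n$. For non-empty $I\subseteq\{1,\dots,n\}$, this gives

$$|C\cap I|<M\Phi_I<|C\cap I|+1\le s+1.$$

All rows hold, so $\mathrm{OPT}\le2T$.

The algorithm therefore returns a solution with $t\le2gT$, and hence $\delta t\le1/n$. For this solution, each $\omega_It-y_I$ is the fractional part of $\omega_It$. The singletons give $\phi_i<1/n$ for $0\le i\le n$. Thus $\Phi_I<1$ and $\omega_It-y_I=\Phi_I$ for every listed $I$. For a hyperedge $I$, we get $1<M\Phi_I<1+\sum_{i\in I}\xi_i$. So $\{i\in\{1,\dots,n\}:\xi_i>0\}$ is a cover, and its size is at most $M\Phi_{\{1,\dots,n\}}<M\delta t\le4gs$. □

In the next result, the algorithm is the iterated rounding of Beck and Fiala [3], applied to a scaled solution. The lower bound shows that, under the UGC, the logarithmic ratio for covering programs does not extend to (IP).

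**Proposition 7.** *Instances with absolute column sums at most $d$ are approximable within $d$. Under the UGC, for fixed $d\ge6$, it is **NP**-hard to approximate them within any constant smaller than $\lfloor d/2\rfloor$, even with three variables per inequality.*

*Proof.* Start from $d\mathbf x$, where $\mathbf x$ is optimal for the linear relaxation. Let $F$ be the current set of non-integral coordinates, and call a row *heavy* if $\sum_{i\in F}|a_i|>d$. While $F\neq\emptyset$, there are fewer than $|F|$ heavy rows. Some non-zero direction supported on $F$ is therefore orthogonal to all of them. Orient it so that the cost does not increase, and move until another coordinate becomes integral.

A row keeps its value while it is heavy. Afterwards it changes by less than $d$, since each coordinate moves by less than $1$. The final vector thus satisfies $\mathbf a\cdot\hat{\mathbf x}>db-d\ge b-1$ and costs at most $d\,\mathbf c^T\mathbf x$.

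For the lower bound, take an instance $G$ of Svensson's problem with $\ell=\lfloor d/2\rfloor$, and number its arcs. Minimise $\sum_vz_v$ subject to the following rows, for $v\in V$ and $1\le j\le|E|$:

$$y_{v,0}-x_{v,0}+2\ell z_v\ge1,\qquad y_{v,j}-3y_{v,j-1}\ge1,\qquad3x_{v,j-1}-x_{v,j}\ge1.$$

If the $j$th arc is $(u,v)$, add the row $x_{v,j}-y_{u,j}\ge1$. All absolute column sums are at most $\max\{2\ell,5\}\le d$.

In any solution, the $j$th arc $(u,v)$ gives $3^jx_{v,0}\ge x_{v,j}>y_{u,j}\ge3^jy_{u,0}$. Also, $z_v=0$ implies $y_{v,0}>x_{v,0}$. Hence $\{v:z_v=0\}$ is acyclic, and in the No case the cost is at least $(1-\varepsilon)|V|$.

In the Yes case, put $(z_v,x_{v,0},y_{v,0})=(1,2\ell-1,0)$ for $v\in S$. For $v\notin S$, put $(z_v,x_{v,0},y_{v,0})=(0,2h(v)-1,2h(v))$, where $h(v)\le\ell-1$ is the largest number of vertices on a walk in $G-S$ ending at $v$. Then $x_{v,0}\ge y_{u,0}+1$ for every arc $(u,v)$. The values

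$$x_{v,j}=3^jx_{v,0}-\frac{3^j-1}2,\qquad y_{v,j}=3^jy_{v,0}+\frac{3^j-1}2$$

complete a feasible solution of cost at most $(1/\ell+\varepsilon)|V|$. Taking $\varepsilon$ small finishes the proof. □

## 4 Discussion and Future Work

Under the UGC, Proposition 1 settles the approximability of (IP) for every fixed row sum and row sparsity. For large $k$, the threshold jumps from $2$ to slightly above $k-2$ when a third variable is allowed. It then stays constant until $r=k-1$.

The algorithms of Sections 2.1 and 2.2 run in polynomial time even when $k$ is part of the input. In Section 2.3, the exponent depends on $k$ through the constant in Baker's theorem. Unless $\mathbf P=\mathbf{NP}$, Proposition 6 excludes a single polynomial bound for all $k$. It leaves open whether $(\mathrm{IP})_{k,2}$ has a 2-approximation running in time $f(k)\cdot L^{O(1)}$, where $L$ is the input length.

For column sums, the bounds $\lfloor d/2\rfloor$ and $d$ in Proposition 7 differ by a factor of about two. We do not know the exact threshold.

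## References

1. A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.
2. R. Bar-Yehuda and D. Rawitz. Efficient algorithms for integer programs with two variables per constraint. *Algorithmica*, 29:595–609, 2001.
3. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.
4. I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146, 2005.
5. G. Dobson. Worst-case analysis of greedy heuristics for integer programming with nonnegative data. *Mathematics of Operations Research*, 7(4):515–531, 1982.
6. F. Eisenbrand and T. Rothvoß. New hardness results for Diophantine approximation. In *Proceedings of APPROX 2009*, 2009.
7. V. Guruswami and E. Lee. Simple proof of hardness of feedback vertex set. *Theory of Computing*, 12(6):1–11, 2016.
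8. D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 62:69–83, 1993.
9. D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing*, 23(6):1179–1192, 1994.
10. P. Jonsson and J. Thapper. Approximating integer programs with positive right-hand sides. *Information Processing Letters*, 110(10):351–355, 2010.
11. Karthik C. S. and D. Minzer (communicators). Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.
12. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3):335–349, 2008.
13. C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. In *Proceedings of ICALP 2009*, pages 634–652, 2009.
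14. J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM Journal on Computing*, 14(1):196–209, 1985.
15. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
16. D. Pritchard and D. Chakrabarty. Approximability of sparse integer programs. *Algorithmica*, 61(1):75–93, 2011.
17. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
18. O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9(24):759–781, 2013. Also arXiv:1206.3408.
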